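# Minimax Rates for Doubly Robust Estimation of the Conditional Maximum Mean Discrepancy at Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional maximum mean discrepancy (CMMD) of level $s\ge0$ measures how far apart two conditional distributions are. Moskvichev, Chau and Sejdinovic proved that a doubly robust estimator of it is consistent under a source condition of order $\gamma\ge\frac12$, provided the product $\zeta\eta$ of the nuisance errors vanishes faster than the regularization parameter. For bounded kernels, we determine the minimax rate for the squared CMMD up to constants, for every $s$ and $\gamma$. The familiar doubly robust rate $n^{-1/2}+\zeta\eta$ holds if and only if $s+\gamma\ge\frac54$. Below this threshold, the rate contains a term in which nuisance error and sampling error multiply, and we identify it together with its logarithmic factor. We also find the minimax rate for the difference of conditional mean operators, and attain it without knowing the nuisance errors. The lower bounds hold for fixed Gaussian, Laplacian or Matérn kernels, unless the outcome model is more accurate than a sample of size $n$ can guarantee.

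*Keywords:* Conditional Mean Embeddings; Quadratic Functionals; Structure-Agnostic Estimation.

## 1 Introduction

Many questions about treatment effects, distribution shift and calibration ask how much two conditional distributions $P_{Y|X}$ and $Q_{Z|X}$ differ. Moskvichev, Chau and Sejdinovic (2026), henceforth MCS, placed the kernel measures of this difference in a single family,
$$\theta_s=\mathrm{CMMD}_s^2=\mathrm{Tr}(\Delta^*\Delta C_{XX}^s),\qquad s\ge0 .$$
Here $\Delta$ is the difference of the conditional mean operators and $C_{XX}$ is the covariance operator of the covariate.

Their main estimation result (Theorem 4.8) uses a propensity model with $L^2$ error $\zeta$ and outcome models with $L^2$ error $\eta$. It states that ridge regression on pseudo-outcomes is consistent for $\Delta$, and hence for every $\theta_s$, if $\lambda\to0$, $n\lambda^3\to\infty$ and $\zeta\eta/\lambda\to0$. It gives no rate, and so does not distinguish between levels.

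Our main contribution, Theorem 4.1, is the minimax rate for $\theta_s$ under the same source condition and the same $L^2$ nuisance errors. Only the trace norm of the bias of the pseudo-outcomes is controlled by $\zeta\eta$, so this bias can concentrate in a few directions. Our estimator therefore replaces the square of each singular value by a bounded function, scale by scale. Theorem 4.2 gives the minimax rate for $\Delta$ itself. Its estimator is consistent whenever $\zeta\eta\to0$, at any speed.

Section 2 sets up the problem and reviews earlier work. Section 3 states the assumptions and a converse to the hierarchy of levels. Section 4 presents the rates and the estimators. Proofs are in the supplementary material.

## 2 Background

### 2.1 Problem Setup

As in Section 4.2 of MCS, we observe independent copies $(T_i,X_i,W_i)$, $i\le 2n$, of a label $T\in\{0,1\}$, a covariate $X\sim R_X$ and an outcome $W$. Given $X$, the outcome follows $P_{Y|X}$ when $T=1$ and $Q_{Z|X}$ when $T=0$. The propensity is $e(x)=\mathbb E[T\mid X=x]$.

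We write $\|\cdot\|_{op}$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $\langle A,A'\rangle=\mathrm{Tr}(A^*A')$. Rank one operators act by $(y\otimes z)f=\langle z,f\rangle y$. An expression such as $\mathbf 1\{S>\lambda\}$ denotes a spectral projection of $S$.

### 2.2 Conditional Mean Embeddings and Pseudo-Outcomes

Let $k$ and $\ell$ be kernels on the covariate and outcome spaces, with reproducing kernel Hilbert spaces $\mathcal H_k$ and $\mathcal H_\ell$. Put
$$\varphi(x)=k(\cdot,x),\qquad C=C_{XX}=\mathbb E[\varphi(X)\otimes\varphi(X)],\qquad \mu_t(x)=\mathbb E[\ell(\cdot,W)\mid X=x,T=t].$$
We are given models $\hat e,\hat\mu_0,\hat\mu_1$. They are fitted on separate data and treated as fixed. The pseudo-outcome is
$$\psi=\hat\mu_1(X)-\hat\mu_0(X)+\frac{T}{\hat e(X)}\big(\ell(\cdot,W)-\hat\mu_1(X)\big)-\frac{1-T}{1-\hat e(X)}\big(\ell(\cdot,W)-\hat\mu_0(X)\big).$$
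From the first half of the sample we form
$$S=\frac1n\sum_{i\le n}\varphi(X_i)\otimes\varphi(X_i),\qquad \hat\Sigma=\frac1n\sum_{i\le n}\psi_i\otimes\psi_i,\qquad \hat M=\frac1n\sum_{i\le n}\psi_i\otimes\varphi(X_i).$$

### 2.3 Related Work

Besides MCS, two papers are closest to ours. Jain and Luedtke (2026) estimate $\Delta C$, whose squared norm is $\theta_2$, at rate $n^{-1/2}$. They prove local asymptotic minimaxity when the nuisance product decays faster than $n^{-1/2}$. Anancharoenkij and Ponnoprat (2026) bound the $L^2$ risk of doubly robust conditional mean embeddings, in terms of either the smaller $L^2$ nuisance error or a product of $L^4$ errors.

Without nuisance models, Li et al. (2022) give optimal rates for conditional mean embeddings. The unconditional MMD has minimax rate $n^{-1/2}$; see Cribeiro-Ramallo et al. (2026). We know of no earlier minimax rate for $\theta_s$ at a general level.

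We use the structure-agnostic framework of Balakrishnan et al. (2023), in which Jin and Syrgkanis (2024) showed that the product rate is optimal for average treatment effects. Hiding a bias in correlated perturbations of two nuisance functions goes back to Robins et al. (2009). An elbow in the rate is classical for quadratic functionals (Bickel and Ritov, 1988). The regime in which bias and noise multiply is analogous to the intermediate regime of tolerant testing (Canonne et al., 2022; Kania et al., 2025).

Estimation through trigonometric approximation, and lower bounds by moment matching, are due to Lepski et al. (1999). The ordered products in our estimator are generating functions for the increasing cycles of Kong and Valiant (2017).

## 3 The Level $s$ CMMD

We use the following assumptions.

**Assumption 1.** The spaces $\mathcal H_k$ and $\mathcal H_\ell$ are separable, the feature maps are measurable, and $k(x,x)\le1$.

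**Assumption 2.** We have $\mu_1(X)-\mu_0(X)=\Delta\varphi(X)$ almost surely, where $\Delta=BC^\gamma$, $\|B\|_{op}\le r$ and $\gamma\ge\frac12$.

**Assumption 3.** Both $e$ and $\hat e$ take values in $[\varepsilon,1-\varepsilon]$, where $0<\varepsilon\le\frac14$. For some $\zeta,\eta\in[0,1]$,
$$\mathbb E(e-\hat e)(X)^2\le\zeta^2,\qquad \mathbb E\|(\mu_t-\hat\mu_t)(X)\|^2\le\eta^2\quad(t=0,1).$$

**Assumption 4.** We have $\ell(y,y)\le1$ and $\|\hat\mu_t(x)\|\le1$.

**Assumption 5** (lower bounds only). The covariate and outcome spaces are Euclidean spaces. Both kernels are continuous, translation invariant, equal to one on the diagonal, and vanish at infinity.

Assumption 2 is Assumption 5\* of MCS, in the factorized form given by Douglas' lemma. No eigenvalue decay is assumed, and $\mu_0,\mu_1$ need not be smooth individually. For bounded $\ell$, projecting $\hat\mu_t$ onto the unit ball does not increase its error.

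Let $\mathcal P$ be the set of laws and nuisance models satisfying Assumptions 1–4, for fixed kernels and fixed $r>0$. Estimators may use the data and the nuisance models. Constants hidden in $\lesssim$ and $\asymp$ depend only on $(s,\gamma,r,\varepsilon)$. Throughout,
$$a=s+2\gamma-1,\qquad \beta=2\gamma+\tfrac12,\qquad \delta=\zeta\eta,\qquad \omega=\zeta\wedge\eta,\qquad L=1+\log(1\vee n\delta^2).$$
Note that $\omega^2\le\delta\le\omega$, and that $\theta_s=\mathrm{Tr}(BC^{a+1}B^*)\in[0,r^2]$.

Theorem 3.5 of MCS bounds higher levels by lower ones. The exponent $a$ governs the reverse comparison.

**Lemma 3.1.** *Under Assumptions 1 and 2, if $s>s'\ge0$, then $\theta_{s'}\le r^2(\theta_s/r^2)^{(s'+2\gamma-1)/a}$.*

## 4 Estimation

### 4.1 Minimax Rate for the CMMD

**Theorem 4.1.** *Let $s\ge0$, $\gamma\ge\frac12$ and*
$$\mathcal R=n^{-1/2}+\delta+n^{-a/\beta}+\delta^{a/\gamma}+\min\Big\{\Big(\frac{\delta}{\sqrt{nL}}\Big)^{a/\beta},\ \omega^{a/\gamma}\Big\}.$$

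*(i) The estimator of Section 4.2 satisfies $\sup_{\mathcal P}\mathbb E|\hat\theta_s-\theta_s|\lesssim\mathcal R$.*

*(ii) If Assumption 5 holds and $\eta\ge n^{-\gamma/\beta}$, every estimator $\hat\theta$ satisfies $\sup_{\mathcal P}\mathbb E|\hat\theta-\theta_s|\gtrsim\mathcal R$.*

The condition on $\eta$ is mild. Outcome models trained on $O(n)$ observations have worst-case error at least of order $n^{-\gamma/(2\gamma+1)}$, which exceeds $n^{-\gamma/\beta}$; see the proof of Theorem 4.2(ii).

Since $a\ge\beta/2$ exactly when $s+\gamma\ge\frac54$, and $\beta/2>\gamma$, the following is immediate.

**Corollary 4.1.1.** *In the setting of Theorem 4.1(ii), the minimax rate is $n^{-1/2}+\zeta\eta$ for all $\zeta,\eta$ if and only if $s+\gamma\ge\frac54$. In particular, this holds at every level $s\ge\frac34$. Uniformly consistent estimation is possible if and only if $\zeta\eta\to0$ and $(s,\gamma)\ne(0,\frac12)$.*

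The last term of $\mathcal R$ can dominate all the others. Take $s=0$, $\gamma=1$ and $\zeta=\eta=n^{-1/5}$. A known propensity would give error $n^{-2/5}$, and so would unlimited data with these nuisance models. The minimax rate is nevertheless $n^{-9/25}(\log n)^{-1/5}$.

### 4.2 Multiscale Doubly Robust Estimator

Fix a smooth, even, compactly supported function $g$ with $g(x)=x^2/2$ on $[-1,1]$. Write $g(x)=\int(\exp(\mathrm i\xi x)-1)\hat g(\xi)\,d\xi$, where $\hat g$ is a real, even Schwartz function. For an operator $Z:\mathcal H_k\to\mathcal H_\ell$, boldface denotes its self-adjoint dilation $\mathbf Z=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$. Given rank one operators $Z_1,\dots,Z_n$, define
$$\hat Q(\tau,\Omega)=\mathrm{Re}\int_{-\Omega}^{\Omega}\mathrm{Tr}\Big[\prod_{j=1}^n\Big(I+\frac{\mathrm i\xi}{n}\mathbf Z_j\Big)-I\Big]\tau^3\hat g(\tau\xi)\,d\xi. \tag{1}$$
This estimates a sum over the singular values of $\mathbb EZ_1$. Those below $\tau$ contribute their squares, and each of the others contributes $O(\tau^2)$.

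*Tuning.* Consider two choices,
$$\text{(I)}\ \ (d,t)=(\delta\vee n^{-1/2},\ \delta),\qquad\qquad \text{(II)}\ \ (d,t)=(n^{-1/2},\ \omega).$$
For each, put
$$\Lambda=1+\log(nd^2),\qquad \lambda_0=\big(d/\sqrt{n\Lambda}\big)^{1/\beta},\qquad \lambda=\lambda_0\vee t^{1/\gamma}.$$
Use the choice with the smaller $\lambda$.

*Scales.* Let $p$ range over the numbers $2\lambda,4\lambda,\dots$ that are smaller than $2$. With $\Gamma=2+2/\varepsilon$ and $u_p=p/\lambda_0$, put
$$P_p=\mathbf 1\{p/2<S\le p\},\qquad J_p=(S/p)^{s/2-1}P_p,\qquad w_p=p\,u_p^{3\beta/5},\qquad \Pi_p=\mathbf 1\{\hat\Sigma\le w_p\},$$
$$v_p=12\Gamma^2w_p,\qquad \Omega_p=\sqrt{n\Lambda/(2v_p)},\qquad \tau_p=rp^{\gamma+1}+u_p^{\beta/10}/\Omega_p .$$
The projection $\Pi_p$ discards outcome directions that are too noisy for scale $p$.

*Estimator.* Let $\hat Q_p$ be the statistic (1) with parameters $(\tau_p,\Omega_p)$, computed from
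$$Z_j=\Pi_p\psi_{n+j}\otimes J_p\varphi(X_{n+j}),\qquad j\le n.$$
Then $\hat\theta_s$ is $\sum_pp^{s-2}\hat Q_p$, clipped to $[0,r^2]$.

### 4.3 Estimator of the Operator $\Delta$

Now let $\lambda=n^{-1/(2\gamma+1)}$, $P=\mathbf 1\{S>\lambda\}$ and $\gamma'=\gamma\vee\frac{\gamma+1}2$. In the spirit of Ivanov's quasi-solutions for inverse problems, define
$$\hat B=\mathop{\mathrm{argmin}}_{\|B'\|_{op}\le r,\ B'=B'P}\big\|B'S^{\gamma'}-\hat MS^{\gamma'-\gamma-1}P\big\|_2,\qquad \hat\Delta=\hat BS^\gamma. \tag{2}$$
This estimator uses neither $\zeta$ nor $\eta$.

**Theorem 4.2.** *Let*
$$\mathcal R'=n^{-\frac{2\gamma-1}{2\gamma+1}}+\begin{cases}\delta^{2-1/\gamma},&\gamma\le1,\\ \min\{\delta^{2\gamma/(\gamma+1)},\ \delta^{1/\gamma}\omega^{2-2/\gamma}\},&\gamma>1.\end{cases}$$

*(i) We have $\sup_{\mathcal P}\mathbb E\|\hat\Delta-\Delta\|_2^2\lesssim\mathcal R'$.*

*(ii) If Assumption 5 holds and $\eta\ge n^{-\gamma/(2\gamma+1)}$, every estimator has worst-case risk $\gtrsim\mathcal R'$ for this loss.*

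The next statement does not need a bounded outcome kernel. It removes the requirement $\zeta\eta=o(\lambda)$, which MCS list among the limitations of their estimator.

**Corollary 4.2.1.** *Fix a law satisfying Assumptions 1 and 2, with $\mathbb E\,\ell(W,W)<\infty$. Compute (2) with $\gamma\wedge1$ in place of $\gamma$. If Assumption 3 holds with $\zeta\eta\to0$, then $\|\hat\Delta-\Delta\|_2\to0$ in probability.*

### 4.4 Limitations

Both estimators use $\gamma$ and $r$, and $\hat\theta_s$ also uses $\zeta$ and $\eta$. The rates are worst-case over $R_X$, so a particular covariate distribution with fast eigenvalue decay may allow better ones. For $\eta$ below the stated thresholds, the upper bounds remain valid but we do not claim that they are sharp.

## 5 Conclusion

The level of the CMMD determines how accurately it can be estimated. When $s+\gamma\ge\frac54$, it is as easy as an average treatment effect. At lower levels the rate is nonparametric, and the cost of the nuisance models does not simply add to the cost of sampling. Adaptation to unknown smoothness remains open.

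# Supplementary Material

## A Preliminary Results

### A.1 Operator Inequalities

Let $A,A'$ be self-adjoint trace class operators with orthonormal eigenbases $(u_i),(u_j')$ and eigenvalues $(x_i),(x_j')$. Let $f$ be Lipschitz with $f(0)=0$. Then
$$\langle u_i,(f(A)-f(A'))u_j'\rangle=(f(x_i)-f(x_j'))\langle u_i,u_j'\rangle, \tag{3}$$
so $\|f(A)-f(A')\|_2\le\mathrm{Lip}(f)\|A-A'\|_2$. Lidskii's inequality and, for finite rank operators, eigenvalue interlacing (Bhatia, 1997, Chapter III) give
$$|\mathrm{Tr}f(A)-\mathrm{Tr}f(A')|\le\mathrm{Lip}(f)\|A-A'\|_1,\qquad |\mathrm{Tr}f(A)-\mathrm{Tr}f(A')|\le\mathrm{rank}(A-A')\int|f'|. \tag{4}$$

We also use Lemma 3.6 of Rudi et al. (2013). Consider $n>3$ i.i.d. vectors in the unit ball of a separable Hilbert space, with second moment operator $A$ and empirical version $\hat A$. If $9n^{-1}\log(n/\alpha)\le x\le\|A\|_{op}$, then with probability at least $1-\alpha$,
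$$A\preceq2\hat A+xI. \tag{5}$$
For $x>\|A\|_{op}$ this inequality is trivial.

**Lemma A.1.** *Let $A,A'\succeq0$ have trace at most one. For $\vartheta\ge0$ and $\lambda\in(0,1]$,*
$$\|A^{\vartheta+1}-A'^{\,\vartheta+1}\|_1\le2\lambda^\vartheta+2(\vartheta+1)(1\vee\lambda^{\vartheta-1/2})\|A-A'\|_2 .$$

*Proof.* Let $f(x)=(x^{\vartheta+1}-\lambda^{\vartheta+1})_+$ and $h(x)=x^\vartheta\mathbf 1\{x>\lambda\}$. The trace bound gives $\|A^{\vartheta+1}-f(A)\|_1\le\lambda^\vartheta$ and $\|h(A)\|_2\le1\vee\lambda^{\vartheta-1/2}$, and likewise for $A'$.

Define $Y$ by dividing the matrix entries (3) by $h(x_i)+h(x_j')$, with $0/0=0$. Since $|f(x)-f(y)|\le(\vartheta+1)(h(x)+h(y))|x-y|$, we have $\|Y\|_2\le(\vartheta+1)\|A-A'\|_2$. Finally $f(A)-f(A')=h(A)Y+Yh(A')$, and Hölder's inequality completes the proof. ∎

The next lemma shows that the nuisance models and the unknown covariance both perturb the problem in trace norm.

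**Lemma A.2.** *Under Assumptions 1–3,*
$$\mathbb E[\psi\otimes\varphi(X)]=BS^{\gamma+1}+F+D,$$
*where $F=B(C^{\gamma+1}-S^{\gamma+1})$ satisfies $\mathbb E\|F\|_1^2\lesssim1/n$, and $D$ is deterministic with $\|D\|_1\lesssim\delta$. Under Assumption 4, also $\|\psi\|\le\Gamma$, and for every bounded operator $A$,*
$$\|DA\|_2^2\lesssim\omega^2\|A^*CA\|_{op}. \tag{6}$$

*Proof.* Direct computation gives $\mathbb E[\psi\mid X]=\Delta\varphi(X)+b(X)$, where
$$b=(e-\hat e)\Big(\frac{\mu_1-\hat\mu_1}{\hat e}+\frac{\mu_0-\hat\mu_0}{1-\hat e}\Big).$$
The decomposition holds with $D=\mathbb E[b(X)\otimes\varphi(X)]$, and $\|D\|_1\le\mathbb E\|b(X)\|\le2\delta/\varepsilon$. Lemma A.1 with $\vartheta=\gamma\ge\frac12$ and $\lambda\downarrow0$ gives $\|F\|_1\lesssim\|C-S\|_2$. Moreover $\mathbb E\|C-S\|_2^2\le1/n$.

Under Assumption 4, the bound on $\psi$ is clear, and both factors of $b$ are bounded. Hence $\mathbb E\|b(X)\|^2\lesssim\omega^2$. For $y\in\mathcal H_\ell$, Cauchy–Schwarz gives $\|A^*D^*y\|^2\le\mathbb E\langle b(X),y\rangle^2\,\|A^*CA\|_{op}$. Summing over an orthonormal basis proves (6). ∎

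### A.2 The Ordered Product Statistic

**Lemma A.3.** *Let $Z_1,\dots,Z_n$ be i.i.d. of rank at most one, with $\|Z_1\|_2\le2\Gamma$ and $\|\mathbb E\mathbf Z_1^2\|_{op}\le v$. Suppose $\mathbb EZ_1=M+D_1+D_2$, where all three terms have finite rank and $\|M\|_{op}\le\tau$. If $\tau\Omega\ge1$, then*
$$\begin{aligned}\mathbb E\big|\hat Q(\tau,\Omega)-\|M\|_2^2-2\langle M,D_2\rangle\big|\lesssim{}&\tau^2\,\mathrm{rank}(D_1)+\|D_2\|_2^2+\frac{\|M\|_2^2+\tau\|D_1\|_1}{(\tau\Omega)^6}\\&+\exp\Big(\frac{\Omega^2v}{2n}\Big)\Big(\frac\tau{\sqrt n}+\frac{\sqrt v}n\Big).\end{aligned}$$

*Proof.* Put $\mathbf A=\mathbb E\mathbf Z_1$ and $\nu(d\xi)=\tau^3\hat g(\tau\xi)\,d\xi$. Then $\|\mathbf A\|_{op}^2\le v$, $\int|\xi|\,d|\nu|\lesssim\tau$ and $\int\xi^2d|\nu|\lesssim1$.

*Variance.* Let $V_j=\prod_{l\le j}(I+\mathrm i\xi\mathbf Z_l/n)$ and $U=I+\mathrm i\xi\mathbf A/n$. For self-adjoint $\mathbf Z$,
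$$(I+\mathrm i\xi\mathbf Z/n)^*(I+\mathrm i\xi\mathbf Z/n)=I+\xi^2\mathbf Z^2/n^2 .$$
Hence $\|U\|_{op}^2\le1+\xi^2v/n^2$. By independence, $\mathbb E\|V_jy\|^2\le(1+\xi^2v/n^2)^j\|y\|^2$ for every fixed $y$.

The Doob martingale of $\mathrm{Tr}(V_n-I)$ has increments $\frac{\mathrm i\xi}n\mathrm{Tr}[V_{j-1}(\mathbf Z_j-\mathbf A)U^{n-j}]$. Since $\mathbf Z_j$ has rank at most two, the second moment of an increment is at most
$$\frac{\xi^2}{n^2}\,\mathbb E\big|\mathrm{Tr}(V_{j-1}\mathbf Z_jU^{n-j})\big|^2\le\frac{2\xi^2}{n^2}\|U\|_{op}^{2(n-j)}\,\mathbb E\|V_{j-1}\mathbf Z_j\|_2^2\lesssim\frac{\xi^2}{n^2}\exp(\xi^2v/n).$$
Summing over $j$, taking square roots and integrating against $|\nu|$ gives
$$\mathbb E|\hat Q-\mathbb E\hat Q|\lesssim\exp\big(\Omega^2v/(2n)\big)\,\tau/\sqrt n .$$

*Mean.* We have $\mathbb E\,\mathrm{Tr}(V_n-I)=\mathrm{Tr}(U^n-I)$. For $x^2\le v$, telescoping gives
$$\big|(1+\mathrm i\xi x/n)^n-\exp(\mathrm i\xi x)\big|\le\frac{\xi^2x^2}{2n}\exp\Big(\frac{\xi^2v}{2n}\Big).$$
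Also $\|\mathbf A\|_2^2=\mathbb E\langle\mathbf A,\mathbf Z_1\rangle\lesssim\sqrt v$. With $G_\Omega(x)=\int_{|\xi|\le\Omega}(\cos\xi x-1)\,d\nu$, we obtain
$$|\mathbb E\hat Q-\mathrm{Tr}\,G_\Omega(\mathbf A)|\lesssim\exp\big(\Omega^2v/(2n)\big)\sqrt v/n .$$

*High frequencies.* Let $G(x)=\tau^2g(x/\tau)$ and $H=G-G_\Omega$. The rapid decay of $\hat g$ gives $|H(x)|\lesssim(\tau\Omega)^{-6}x^2$ and $|H'|\lesssim(\tau\Omega)^{-6}\tau$. By the first part of (4),
$$|\mathrm{Tr}\,H(\mathbf A)|\lesssim(\tau\Omega)^{-6}\big(\|M+D_2\|_2^2+\tau\|D_1\|_1\big).$$

*Perturbation.* Since $\int|G'|\lesssim\tau^2$, the second part of (4) gives
$$|\mathrm{Tr}\,G(\mathbf A)-\mathrm{Tr}\,G(\mathbf M+\mathbf D_2)|\lesssim\tau^2\,\mathrm{rank}(D_1).$$
Since $\|M\|_{op}\le\tau$, we have $\mathrm{Tr}\,G(\mathbf M)=\|M\|_2^2$ and $G'(\mathbf M)=\mathbf M$. Therefore
$$\mathrm{Tr}\,G(\mathbf M+\mathbf D_2)-\|M\|_2^2-2\langle M,D_2\rangle=\int_0^1\langle G'(\mathbf M+x\mathbf D_2)-G'(\mathbf M),\mathbf D_2\rangle\,dx .$$
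This is $O(\|D_2\|_2^2)$ by (3), because $|G''|\lesssim1$. Adding the bounds proves the lemma. ∎

### A.3 Reduction to a Sequence Experiment

Fix an integer $N\ge1$, a number $p>0$ with $Np\le\frac12$, and $h^0\in[-\frac14,\frac14]^N$. For $h,b\in[-\frac14,\frac14]^N$, let $\mathbb G_{h,b}$ be the law of $2n$ independent observations of the following kind. Each equals $(j,\pm1)$ with probability $\frac p4(1\pm(h_j+b_j))$, for $j\le N$, and is blank otherwise. Call $(h,b)$ *admissible* if
$$\max_j|h_j|\le rp^\gamma,\qquad p\sum_j(h_j-h_j^0)^2\le\eta^2,\qquad p\sum_j|b_j|\le\delta,\qquad p\sum_jb_j^2\le\frac{\omega^2}4. \tag{7}$$
If $\zeta=0$, only $b=0$ is considered. We write $|h|$ for the Euclidean norm.

**Lemma A.4.** *Suppose Assumption 5 holds and $\eta>0$. For each small $\iota>0$, there are a covariate law and nuisance models that do not depend on $(h,b)$, and a random law of $(T,X,W)$ for each $(h,b)$, with the following properties. Here $o(1)$ refers to $\iota\downarrow0$ with $n,N,p$ fixed, uniformly in $(h,b)$.*

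1. *The operator $\Delta=\Delta_h$ depends only on $h$, linearly, and $\|\Delta_hC^{s/2}\|_2^2=(\frac12+o(1))p^s|h|^2$ for each $s\ge0$.*
2. *If $(h,b)$ is admissible, every realization of the law belongs to $\mathcal P$.*
3. *The averaged law of the sample is within total variation $o(1)$ of the image of $\mathbb G_{h,b}$ under a Markov kernel that does not depend on $(h,b)$.*

*Proof. Covariates.* Choose covariate points $z_1,\dots,z_N$ at mutual distances at least $1/\iota$. Choose outcome points $y_0,y_1^\pm,\dots,y_N^\pm$ in the same way. Let $A_j$ be the ball of radius $\iota$ about $z_j$, and set
$$R_X=p\sum_j\mathrm{Unif}(A_j)+(1-Np)\,\mathcal N(0,\iota^{-2}I).$$
The covariance operator of the Gaussian component has squared Hilbert–Schmidt norm $\mathbb Ek(X,X')^2=o(1)$, where $X,X'$ are independent draws from it. Thus $C=p\sum_j\varphi(z_j)\otimes\varphi(z_j)+o(1)$, and the $\varphi(z_j)$ are asymptotically orthonormal.

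It follows that $\|(C-p)\varphi(z_j)\|\to0$. By the spectral theorem, $C^\vartheta\varphi(z_j)=p^\vartheta\varphi(z_j)+o(1)$ for each $\vartheta\ge0$. Put $f_j=p^{-\gamma}C^\gamma\varphi(z_j)$. Then $f_j-k(\cdot,z_j)\to0$ in $\mathcal H_k$, and hence uniformly. Consequently $\sum_j|f_j|\le2$ everywhere, $f_j=\mathbf 1\{j=l\}+o(1)$ on $A_l$, and $f_j\to0$ in probability under the Gaussian component.

*Factorizing $b$.* If $\zeta\le\eta$, put $\alpha_j'=\frac12\wedge(|b_j|\eta/\zeta)^{1/2}$ and $\alpha_j=b_j/\alpha_j'$, both zero when $b_j=0$. Then $|\alpha_j|=2|b_j|\vee(|b_j|\zeta/\eta)^{1/2}$. If $\zeta>\eta$, exchange the roles of $(\alpha,\zeta)$ and $(\alpha',\eta)$. In either case $\alpha_j\alpha_j'=b_j$ and $|\alpha_j|,|\alpha_j'|\le\frac12$. Under (7),
$$p\sum_j\alpha_j^2\le2\zeta^2,\qquad p\sum_j\alpha_j'^2\le2\eta^2 .$$

*The law.* Partition the balls into finitely many cells of mass at most $\iota$, and give the cells independent fair signs. On a cell of $A_j$ with sign $\sigma$, let $\alpha(x)=\sigma\alpha_j$ and $\alpha'(x)=\sigma\alpha_j'$. Outside the balls, let both be zero. With $U=2T-1$, define
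$$e(x)=\frac{1+\alpha(x)}2,\qquad \mathbb P(W=y_j^\pm\mid X=x,U)=\frac{|f_j(x)|\pm f_j(x)(Uh_j+\alpha'(x))}4,$$
and put the remaining mass on $y_0$. Take $\hat e=\frac12$. Let $\hat\mu_t$ be the embeddings obtained from $h=h^0$ and $\alpha'=0$.

*Claims 1 and 2.* The vectors $m_j=\frac12(\ell(\cdot,y_j^+)-\ell(\cdot,y_j^-))$ have Gram matrix $\frac12I+o(1)$. We have $\mu_1-\mu_0=\sum_jh_jf_jm_j$, so
$$\Delta_h=BC^\gamma,\qquad B=p^{-\gamma}\sum_jh_j\,m_j\otimes\varphi(z_j).$$
This proves claim 1. Under (7), it also gives $\|B\|_{op}\le r/\sqrt2+o(1)$. The squared propensity error is $(\frac14+o(1))p\sum_j\alpha_j^2\le\zeta^2$. Each squared outcome error is at most
$$\frac p4\sum_j\big((h_j-h_j^0)^2+\alpha_j'^2\big)+o(1)\le\frac34\eta^2+o(1).$$
This proves claim 2.

*Claim 3.* With probability $1-o(1)$, no two covariates share a cell. On this event, the signs can be averaged separately for each observation. For $X\in A_j$ and $u=\pm1$, this gives
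$$\mathbb P(U=u,W=y_j^\pm\mid X)=\tfrac18\big(1\pm u(h_j+b_j)\big)+o(1),\qquad \mathbb P(U=u,W=y_0\mid X)=\tfrac14+o(1).$$
Outside the balls, $U$ is a fair sign and $W=y_0$, up to an event of probability $o(1)$. Record $(j,\pm U)$ when $W=y_j^\pm$, and a blank otherwise. Once the $o(1)$ terms are dropped, these records are sufficient and have law $\mathbb G_{h,b}$. ∎

## B Proofs

### B.1 Relationship between Levels

**Proof of Lemma 3.1.** Let $(\sigma_i,\phi_i)$ be the eigenpairs of $C$ with $\sigma_i>0$. The weights $\pi_i=\sigma_i\|B\phi_i\|^2/r^2$ sum to at most one, and $\theta_s/r^2=\sum_i\pi_i\sigma_i^{s+2\gamma-1}$ at every level. Hölder's inequality gives the claim. ∎

### B.2 Upper Bounds

**Proof of Theorem 4.1(i).** Since $d\ge n^{-1/2}$, $\Lambda\le nd^2$ and $\beta\ge\frac32$, both tunings satisfy
$$n^{-2/3}\le n^{-1/\beta}\le\lambda_0\le\lambda\le1,\qquad d\vee\delta\le\lambda^\gamma,\qquad \lambda_0^{\beta/2}\le d. \tag{8}$$
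Tuning (I) has $\lambda^a\le n^{-a/\beta}+\delta^{a/\gamma}+(\delta/\sqrt{nL})^{a/\beta}$. Tuning (II) has $\lambda^a\le n^{-a/\beta}+\omega^{a/\gamma}$. It therefore suffices to bound the risk of each by a constant multiple of
$$\mathcal E=d+\delta+\lambda^a .$$

*Step 1: replacing $C$ by $S$.* Let $P=\mathbf 1\{S>\lambda\}=\sum_pP_p$ and $\bar\theta=\mathrm{Tr}(BS^{a+1}PB^*)$. We have $\mathrm{Tr}(S^{a+1}(I-P))\le\lambda^a$. Lemma A.1 with $\vartheta=a$ then gives
$$\mathbb E|\theta_s-\bar\theta|\lesssim\lambda^a+(1\vee\lambda^{a-1/2})n^{-1/2}\lesssim\mathcal E .$$

*Step 2: a good event.* Because $\hat\theta_s$ is clipped, we may assume that $n$ exceeds an absolute constant. Let $\Sigma=\mathbb E[\psi\otimes\psi]$. By (5), with probability at least $1-2/n$,
$$C\preceq2S+n^{-2/3}I,\qquad \Sigma\preceq2\hat\Sigma+\Gamma^2n^{-2/3}I. \tag{9}$$
The complementary event contributes $O(1/n)$ to the risk. Condition on a first half-sample satisfying (9), and write $\mathbb E'$ for the conditional expectation.

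Since $\|J_p\|_{op}\le2$, we have $\|Z_1\|_2\le2\Gamma$ and
$$\mathbb E'Z_1Z_1^*\preceq4\Pi_p\Sigma\Pi_p,\qquad \mathbb E'Z_1^*Z_1\preceq\Gamma^2J_pCJ_p .$$
As $n^{-2/3}\le p\le w_p$, (9) gives $\|\mathbb E'\mathbf Z_1^2\|_{op}\le v_p$.

*Step 3: sums over scales.* Put $\rho_p=u_p^{-3\beta/5}$, $q_p=p^{s-2}\tau_p$ and $q=\max_pq_p$. The definitions, together with $1/\sqrt{n\Lambda}=\lambda_0^\beta/d$, give
$$\tau_{2p}\ge\sqrt2\,\tau_p,\qquad (\tau_p\Omega_p)^{-6}\le\rho_p,\qquad \sum_p\rho_p\lesssim1,\qquad q_p\lesssim p^{a-\gamma}+p^a\rho_p/d .$$
We claim that
$$\sum_pp^a\rho_p\lesssim\mathcal E,\qquad (d+\delta)\max_pp^{a-\gamma}\lesssim\mathcal E,\qquad dq\lesssim\mathcal E,\qquad d^{3/4}n^{-1/8}\sum_pq_p\lesssim\mathcal E. \tag{10}$$
For the first bound, let $a_0=a\wedge\frac\beta2$. Then $p^a\lesssim\lambda_0^{a_0}u_p^{a_0}$ and $a_0-\frac{3\beta}5\le-\frac\beta{10}$. The sum is thus $O(\lambda_0^{a_0})$, and (8) applies.

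The second bound is trivial if $a\ge\gamma$. If $a<\gamma$, it follows from $d\vee\delta\le\lambda^\gamma$. The third follows from the first two.

For the fourth, note that $d^{3/4}n^{-1/8}\le d$. If $a\ne\gamma$, the sum $\sum_pp^{a-\gamma}$ is geometric and the first two bounds suffice. If $a=\gamma$, this sum is $O(1+\log(1/\lambda))$. In that case (8) gives $d^{3/4}n^{-1/8}\le\lambda^{3\gamma/4+\beta/8}=\lambda^{a+1/16}$, which absorbs the logarithm.

*Step 4: one scale.* With $F$ and $D$ from Lemma A.2, put
$$(D',D'')=(F+D,\ 0)\ \text{ under (I)},\qquad (D',D'')=(F,\ D)\ \text{ under (II)}.$$
Then $\mathbb E\|D'\|_1\lesssim d$ and $\|D''\|_1\lesssim\delta$. Take a singular value decomposition $D'=\sum_i\varsigma_i\,y_i\otimes z_i$, and set
$$D_p^+=\sum_{\varsigma_i>\tau_p}\varsigma_i\,y_i\otimes z_i,\qquad D_p^-=D'-D_p^++D'',\qquad M_p=BS^{\gamma+1}J_p .$$
Thus $\mathbb E'Z_1=\Pi_pM_p+\Pi_pD_p^+J_p+\Pi_pD_p^-J_p$ and $\sum_pp^{s-2}\|M_p\|_2^2=\bar\theta$.

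We have $\|M_p\|_{op}\le rp^{\gamma+1}\le\tau_p$, $\mathrm{rank}(P_p)\le2/p$ and $\mathrm{rank}(I-\Pi_p)\le\Gamma^2/w_p$. Hence
$$\|M_p\|_2^2\lesssim p^{2\gamma+1},\qquad \|(I-\Pi_p)M_p\|_2^2\lesssim p^{2\gamma+1}\rho_p .$$

Apply Lemma A.3 to this decomposition of $\mathbb E'Z_1$. Since $\sqrt{v_p}/n\le\tau_p\sqrt{\Lambda/n}$, its last term is at most a constant times
$$\exp(\Lambda/4)\sqrt\Lambda\,\tau_pn^{-1/2}\lesssim\exp(3\Lambda/8)\,\tau_pn^{-1/2}\asymp\tau_pd^{3/4}n^{-1/8}.$$
Deleting $\Pi_p$ from the centring $\|\Pi_pM_p\|_2^2+2\langle\Pi_pM_p,D_p^-J_p\rangle$ changes it by at most $2\|(I-\Pi_p)M_p\|_2^2+\|D_p^-J_p\|_2^2$. Therefore
$$\begin{aligned}\mathbb E'\big|\hat Q_p-\|M_p\|_2^2-2\langle M_p,D_p^-J_p\rangle\big|\lesssim{}&\tau_p^2\,\mathrm{rank}(D_p^+)+\|D_p^-J_p\|_2^2\\&+\rho_p\big(p^{2\gamma+1}+\tau_p\|D'\|_1\big)+\tau_pd^{3/4}n^{-1/8}.\end{aligned} \tag{11}$$

*Step 5: summation.* Multiply (11) by $p^{s-2}$ and sum over $p$. By (10), the second line contributes $O(\mathcal E+q\|D'\|_1)$.

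In the first line, the contribution of $D'$ is at most a constant times
$$\sum_pq_p\sum_i\min\{\tau_p,\ \varsigma_i^2/\tau_p\}\lesssim q\sum_i\varsigma_i=q\|D'\|_1,$$
because the $\tau_p$ grow geometrically. The operator $D''$ contributes only under (II), where $\omega\le\lambda^\gamma$. By (6) and (9), its contribution is
$$\sum_pp^{s-2}\|DJ_p\|_2^2=\|DS^{s/2-1}P\|_2^2\lesssim\omega^2(1\vee\lambda^{s-1})\le\delta+\lambda^a .$$

It remains to bound the linear terms, which we sum before taking absolute values:
$$\sum_pp^{s-2}\langle M_p,D_p^-J_p\rangle=\sum_i\varsigma_i\Big\langle y_i,\ BS^{a-\gamma}\!\!\sum_{p:\,\tau_p\ge\varsigma_i}\!\!P_p\,z_i\Big\rangle+\langle BS^{a-\gamma}P,D''\rangle .$$
Each inner sum is a spectral projection of $S$, so the whole expression is $O\big((\|D'\|_1+\delta)\max_pp^{a-\gamma}\big)$.

Now average over the first half-sample, using $\mathbb E\|D'\|_1\lesssim d$ and (10). On the event (9), the expected value of $|\sum_pp^{s-2}\hat Q_p-\bar\theta|$ is $O(\mathcal E)$. Clipping does not increase the distance to $\theta_s$, so Step 1 completes the proof. ∎

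For the operator results, when $\delta>0$, put
$$p_*=\delta^{1/\gamma}\ \ (\gamma\le1),\qquad p_*=\min\{\delta^{1/(\gamma+1)},(\omega^2/\delta)^{1/\gamma}\}\ \ (\gamma>1).$$
Then $\mathcal R'=\lambda^{2\gamma-1}+\delta p_*^{\gamma-1}$, where $\lambda=n^{-1/(2\gamma+1)}$.

**Proof of Theorem 4.2(i).** Let $Y=\hat B-BP$, so that $Y=YP$ and $\|Y\|_{op}\le2r$. We have
$$\hat\Delta-\Delta=YS^\gamma-BS^\gamma(I-P)+B(S^\gamma-C^\gamma). \tag{12}$$
The second term has squared norm at most $r^2\lambda^{2\gamma-1}$. If $\gamma\ge1$, the third has mean squared norm $O(1/n)$ by (3). If $\gamma<1$, combine (3) with
$$|x^\gamma-y^\gamma|^2\le\lambda^{2\gamma-2}(x-y)^2+\lambda^{2\gamma-1}(x+y),$$
which follows by considering whether $x\vee y>\lambda$. In both cases the third term has mean squared norm $O(\lambda^{2\gamma-1})$.

By Lemma A.2, $\hat M=BS^{\gamma+1}+D+E$, where $E=F+\hat M-\mathbb E\hat M$ satisfies $\mathbb E\|E\|_2^2\lesssim1/n$. The operator $\hat BS^{\gamma'}$ is a projection onto a closed convex set containing $BPS^{\gamma'}$. Hence
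$$\|YS^{\gamma'}\|_2^2\le\langle YS^{\gamma'},(D+E)S^{\gamma'-\gamma-1}P\rangle,$$
and so
$$\|YS^{\gamma'}\|_2^2\le\lambda^{2(\gamma'-\gamma-1)}\|E\|_2^2+2\big|\langle YS^{2\gamma'-\gamma-1},D\rangle\big|. \tag{13}$$

*Case $\gamma\le1$.* Here $2\gamma'=\gamma+1$, and (13) gives $\mathbb E\|YS^{\gamma'}\|_2^2\lesssim\lambda^\gamma+\delta$. For every $p>0$,
$$\|YS^\gamma\|_2^2\le p^{\gamma-1}\|YS^{\gamma'}\|_2^2+4r^2\,\mathrm{Tr}\big(S^{2\gamma}\mathbf 1\{S\le p\}\big). \tag{14}$$
The trace is at most $p^{2\gamma-1}$. Taking $p=(\lambda^\gamma+\delta)^{1/\gamma}$ gives the result.

*Case $\gamma>1$.* Here $\gamma'=\gamma$, and the first term in (13) has mean $O(\lambda^{2\gamma-1})$. If $\delta=0$, then $D=0$ and we are done. Otherwise let $Q=\mathbf 1\{S>p_*\vee\lambda\}$. Then
$$|\langle YS^{\gamma-1},D\rangle|\le2rp_*^{\gamma-1}\|D\|_1+\|YS^\gamma\|_2\|DS^{-1}Q\|_2 .$$
We have $\|DS^{-1}Q\|_2^2\lesssim\delta^2/p_*^2$. By (6) and $\lambda\ge n^{-1/2}$, also
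$$\mathbb E\|DS^{-1}Q\|_2^2\lesssim\frac{\omega^2}{p_*}\Big(1+\frac{\mathbb E\|C-S\|_{op}}\lambda\Big)\lesssim\frac{\omega^2}{p_*}.$$
By the definition of $p_*$, one of these two bounds equals $\delta p_*^{\gamma-1}$. Substituting in (13) and absorbing the factor $\|YS^\gamma\|_2$ gives the result. ∎

**Proof of Corollary 4.2.1.** Since $\|C\|_{op}\le1$, Assumption 2 also holds with $\gamma\wedge1$ and the same $r$. We may thus take $\gamma\le1$. In this case the preceding proof uses Assumption 4 only to bound $\mathbb E\|\psi\|^2$. That bound also follows from $\mathbb E\,\ell(W,W)<\infty$ and Assumption 3, which settles $\gamma>\frac12$.

Let $\gamma=\frac12$. The law of large numbers in the trace class gives $\|S-C\|_1\to0$ almost surely. The third term of (12) tends to zero by the Powers–Størmer inequality $\|S^{1/2}-C^{1/2}\|_2^2\le\|S-C\|_1$. For fixed $p$, (14) and (4) bound the squared norms of the other two terms by $4r^2\,\mathrm{Tr}(C\wedge p)+o_{\mathbb P}(1)$. Now let $p\downarrow0$. ∎

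### B.3 Lower Bounds

Throughout, $c>0$ is a sufficiently small constant, $\mathbf 1$ is the vector of ones, and $h^0=0$ unless stated otherwise. Working *at scale* $\lambda\in(0,1]$ means taking
$$p=\lambda/2,\qquad N=\lfloor1/\lambda\rfloor,\qquad t=c\lambda^\gamma .$$
Then $t\le rp^\gamma$ and $p^sNt^2\asymp c^2\lambda^a$.

**Proof of Theorem 4.1(ii).** We use two fuzzy hypotheses (Tsybakov, 2009, Chapter 2). Suppose two priors on $(h,b)$ have the following properties.

- Their mixtures of $\mathbb G_{h,b}$ are within total variation $0.1$.
- Under the first, with probability at least $0.9$, the pair is admissible and $|h|^2\le\kappa_0$.
- Under the second, with probability at least $0.4$, the pair is admissible and $|h|^2\ge\kappa_1>\kappa_0$.

Threshold any estimator at $p^s(\kappa_0+\kappa_1)/4$. By Lemma A.4, the two error probabilities, restricted to these events, sum to at least $0.2-o(1)$. Letting $\iota\downarrow0$ shows that the worst-case risk is $\gtrsim p^s(\kappa_1-\kappa_0)$.

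*The terms $n^{-1/2}$ and $\delta$.* Take $N=1$, $p=\frac12$ and $h^0=c$. The pairs $(c,0)$ and $(c+cn^{-1/2},0)$ are admissible, since $\eta\ge n^{-1/2}$. Their Kullback–Leibler divergence is $O(c^2)$. The pairs $(c,c\delta)$ and $(c+c\delta,0)$ are admissible, since $\delta\le\omega$, and they give identical laws.

*The term $\delta^{a/\gamma}$.* At scale $\lambda=\delta^{1/\gamma}$, the pairs $(0,t\mathbf 1)$ and $(t\mathbf 1,0)$ are admissible and give identical laws.

*A divergence bound.* Consider two priors with i.i.d. coordinates. Let $M_l^0$ and $M_l^1$ be the $l$th moments of $h_j+b_j$, and suppose $h_j+b_j=0$ with probability at least $\frac12$ under the first prior. The counts $n_j\sim\mathrm{Bin}(2n,p/2)$ have the same joint law under both priors. Given the counts, the coordinates are independent.

Relative to fair signs, the signs $\sigma_1,\dots,\sigma_{n_j}$ in coordinate $j$ have density $\mathbb E\prod_i(1+(h_j+b_j)\sigma_i)$. Under the first prior this density is at least $\frac12$. By Parseval's identity, the $\chi^2$ divergence in that coordinate is at most $2\sum_l\binom{n_j}l(M_l^1-M_l^0)^2$. Since $\mathbb E\binom{n_j}l\le(np)^l/l!$, the divergence of the second mixture from the first satisfies
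$$\mathrm{KL}\le2N\sum_{l\ge1}\frac{(np)^l}{l!}(M_l^1-M_l^0)^2. \tag{15}$$

*The term $n^{-a/\beta}$.* At scale $\lambda=n^{-1/\beta}$, take $b=0$. Compare $h=0$ with independent fair signs $h_j=\pm t$. All pairs are admissible because $t\le c\eta$. Since $npt^2\le c^2$, (15) gives
$$\mathrm{KL}\lesssim N(npt^2)^2\lesssim c^4n^2\lambda^{2\beta}=c^4 .$$
Pinsker's inequality gives the required bound on total variation.

*The mixed term.* Work at scale
$$\lambda=\min\{(\delta/\sqrt{nL})^{1/\beta},\ \omega^{1/\gamma}\}.$$
We may assume $\lambda\ge n^{-1/\beta}$ and $\lambda^\gamma\ge\delta$, since otherwise an earlier term dominates $\lambda^a$. Put
$$m=\lceil L\rceil,\qquad H=c_1\sqrt{\frac m{n\lambda}},\qquad H_0=\frac H{4m}.$$
Because $n\lambda\ge n^{1/3}$ and $m\le2+\log n$, we can fix an absolute constant $c_1$ such that $H\le\frac14$ and $npH^2\le m\exp(-2)$.

The definition of $\lambda$ gives $\lambda^{2\gamma}\le\delta/\sqrt{nL\lambda}\lesssim\delta H_0$. With $\delta\le\lambda^\gamma$, this implies $\lambda^\gamma\lesssim H_0$. Hence, for small $c$,
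$$t^2/H_0\lesssim c^2\delta,\qquad t\le H_0/2,\qquad t\le c\omega. \tag{16}$$

Let $f$ be an even polynomial of degree at most $m$, and let $\|f\|$ be its supremum norm on $[-H,H]$. Bernstein's inequality gives $|f'|\le2m\|f\|/H$ on $[0,H_0]$. Thus $|f|\le|f(H_0)|+\|f\|/2$ on that interval, and so $\|f\|\le2\sup_{[H_0,H]}|f|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[H_0,H]$, of total variation at most $2$, such that $\int f\,d\chi=f(t)$ for all such $f$. Let $\nu(dy)=t^2y^{-2}\chi(dy)$, with Jordan decomposition $\nu_+-\nu_-$. By (16), $|\nu|$ has mass at most $\frac12$. Moreover
$$\int y^l\,d\nu_+=t^l+\int y^l\,d\nu_-\qquad\text{for even }l\text{ with }2\le l\le m+2 .$$

Complete $\nu_+$ and $\nu_-$ to probability measures by adding atoms at zero. Draw the coordinates $(h_j,b_j)$ independently as follows, and then multiply each pair by an independent fair sign.

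- First prior: $(0,0)$ with probability $\frac12$, and otherwise $(0,y)$ with $y\sim\nu_+$.
- Second prior: $(t,0)$ with probability $\frac12$, and otherwise $(0,y)$ with $y\sim\nu_-$.

The moments of $h_j+b_j$ agree up to order $m$, and $|M_l^1-M_l^0|\le2t^2H^{l-2}$ for $l>m$. For such $l$, the choice of $c_1$ gives $(npH^2)^l/l!\le\exp(-l)$. By (15),
$$\mathrm{KL}\lesssim N(t/H)^4\exp(-m)\lesssim c^4n^2\lambda^{2\beta}\exp(-m)\le c^4n\delta^2\exp(-L)\le c^4 .$$

Under both priors, $\mathbb E|b_j|\le t^2/H_0$ and $\mathbb Eb_j^2\le t^2$. By (16) and Markov's inequality, (7) holds with probability at least $0.9$ for small $c$. The first prior has $h=0$. The second has $|h|^2\ge Nt^2/2$ with probability at least $\frac12$. The risk is therefore $\gtrsim\lambda^a$, which is the last term of $\mathcal R$. ∎

**Proof of Theorem 4.2(ii).** By Lemma A.4, $\|\Delta_h-\Delta_{h'}\|_2^2\ge|h-h'|^2/4$ for small $\iota$.

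Work at scale $\lambda=n^{-1/(2\gamma+1)}$, with $b=0$ and $h\in\{-t,t\}^N$. These pairs are admissible because $t\le c\eta$. Neighbouring vertices have divergence $O(npt^2)=O(c^2)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk $\gtrsim Nt^2\asymp\lambda^{2\gamma-1}$.

The same argument with the level one norm gives squared $L^2(R_X)$ risk $\gtrsim pNt^2\asymp n^{-2\gamma/(2\gamma+1)}$ for estimating $\mu_1-\mu_0$. This justifies the remark after Theorem 4.1.

For the nuisance term, let $\delta>0$. For every $\gamma$, the definition of $p_*$ and the inequality $\delta\le\omega$ give
$$p_*^{\gamma+1}\le\delta\le p_*^\gamma,\qquad \delta p_*^\gamma\le\omega^2 .$$
Take $p=p_*/2$, $N=\lfloor\delta/p_*^{\gamma+1}\rfloor$ and $t=cp_*^\gamma$. Then $N\ge1$, $Np\le\frac12$, $Npt\le c\delta$ and $Npt^2\le c^2\omega^2$. The pairs $(0,t\mathbf 1)$ and $(t\mathbf 1,0)$ are thus admissible, and they give the same law $\mathbb G_{h,b}$. Their operators are at squared distance $\gtrsim Nt^2\asymp\delta p_*^{\gamma-1}$. Le Cam's two-point bound completes the proof. ∎
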